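# Marginal Pricing in Nonconvex Economies under Relative Normal Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact second welfare theorem of Malcolm and Mordukhovich for nonconvex economies with Asplund commodity spaces requires one of the sets of the model to be sequentially normally compact. This fails in simple exchange economies on $L^r$, where the conclusion of their approximate theorem also holds at every feasible allocation. Under a qualification condition of the same kind as theirs, we show that normal compactness is needed only along convex sets of admissible adjustments, provided that these adjustments absorb small market imbalances at a proportional cost. With a primal form of the compactness assumption, the result holds for Ioffe's normals in every Banach space. It covers proper nonconvex preferences on ordered spaces with a Riesz–Kantorovich property, which need not be Banach lattices, and it admits firms that are not proper as long as their inputs are not exhausted. For exchange economies on any ordered Banach space, a uniform bound on the prices that support linear preferences at an allocation yields bounded marginal prices for all proper nonconvex preferences that make it optimal. The converse holds when every consumer owns some of the numéraire.

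**Key words:** Pareto optimality, Second welfare theorem, Extremal principle, Normal compactness, Properness

## 1. Introduction

This paper aims to support Pareto optimal allocations of nonconvex economies by nonzero marginal prices when none of the sets of the model is normally compact.

In convex economies, supporting prices come from separation, and in infinite dimensions separation needs an additional hypothesis. Debreu (1954) assumed an interior point. Since the positive cones of many commodity spaces have none, Mas-Colell (1986) combined properness of preferences with a lattice structure. Mas-Colell and Richard (1991) dispensed with continuity of the lattice operations by requiring the prices to form a lattice. Aliprantis, Florenzano and Tourky (2005) treated convex exchange economies whose order is not a lattice order.

In nonconvex economies, support is replaced by first-order conditions; see Guesnerie (1975), Bonnisseau and Cornet (1988), and Khan (1999). Malcolm and Mordukhovich (2001), cited below as MM, proved two theorems for Asplund commodity spaces. Their Theorem 4.1 gives approximate prices in terms of Fréchet normals. Their Theorem 4.4 gives a nonzero price in all the basic normal cones when one of the sets is *sequentially normally compact* (SNC). Other normal cones, other qualification conditions and public goods are treated by Jofré (2000), Mordukhovich (2006), Ioffe (2009), Bao and Mordukhovich (2010), and Habte and Mordukhovich (2011). Their exact results also rely on normal compactness or on closely related properties.

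Normal compactness is a nonconvex relative of the interior point assumption, and it has the same weakness. Example 4.5 describes exchange economies on $L^r$ in which every feasible allocation admits a weak-star null sequence of common unit normals at nearby points. There the approximate theorem of MM says nothing about optimality, and no hypothesis that forbids such sequences can hold. The closest earlier work on this difficulty is that of Florenzano, Gourdel and Jofré (2006). They supported weak Pareto optima in Banach lattices under a nonconvex form of properness, imposed on the preferences and on the total production set.

We prove one theorem that covers both the SNC case and proper economies. Instead of excluding degenerate approximate prices, we select nondegenerate ones. Each participant receives a convex set of *admissible adjustments*, for instance the consumption set. If these adjustments absorb imbalances at a proportional cost, the approximate price can be chosen to have a definite size along one of them (Theorem 4.1). Compactness along the adjustments then gives a nonzero limit (Theorem 4.2). The exact theorem of MM is the case in which one participant adjusts freely and the others do not adjust. Theorem 4.3 is a version for all Banach spaces under a primal compactness assumption.

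Corollary 4.4 applies these results to proper preferences. Its commodity space needs a Riesz–Kantorovich property but need not be a Banach lattice. Firms whose inputs are not exhausted may have arbitrary closed production sets. Theorem 4.7 concerns exchange economies with an arbitrary closed positive cone, and transfers price bounds from linear preferences to proper nonconvex ones.

Several ingredients are borrowed. Aligning a normal with the residual of a constraint goes back to Zheng and Ng (2011); see also Cuong, Kruger and Thao (2026). Taking a supremum of individual prices is the device of Mas-Colell and Richard (1991). Mordukhovich, Wu and Yang (2024) developed a relative compactness property and a relative extremal principle for the stability of multifunctions. They work with modified coderivatives, whereas our conclusions use the ordinary normal cones.

Section 2 presents the model and the absorption condition, Section 3 the variational tools, and Section 4 the welfare theorems.

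We write $B$ and $B^*$ for closed unit balls, $d(z,\Theta)=d_\Theta(z)$ for distance, and $\operatorname{cone}\Theta=\bigcup_{t\ge0}t\Theta$. Finite products carry the sum norm, so their duals carry the maximum norm. For a finite family $z=(z_a)$ of vectors we put $\sigma(z):=\sum_a z_a$.

## 2. The Economic Model and the Absorption Condition

We use the model of MM. The commodity space $E$ is a Banach space. Consumer $i\in\{1,\dots,n\}$ has a consumption set $C_i\subset E$ and, at each consumption plan $x$, a set $P_i(x)\subset C_i\setminus\{x_i\}$ of preferred bundles. Firm $j\in\{1,\dots,m\}$ has a production set $S_j\subset E$; we allow $m=0$. Given a net demand constraint set $W\subset E$, an allocation $(x,y)\in\prod C_i\times\prod S_j$ is *feasible* if $\sum x_i-\sum y_j\in W$.

DEFINITION 2.1. Let $(\bar x,\bar y)$ be feasible, with $\bar x_i\in\operatorname{cl}P_i(\bar x)$ for all $i$.

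(i) It is *weak Pareto optimal* if no feasible $(x,y)$ has $x_i\in P_i(\bar x)$ for all $i$.

(ii) It is *Pareto optimal* if no feasible $(x,y)$ has $x_i\in\operatorname{cl}P_i(\bar x)$ for all $i$ and $x_i\in P_i(\bar x)$ for some $i$.

The *local* notions restrict $(x,y)$ to a neighborhood of $(\bar x,\bar y)$.

It is convenient to treat all the sets alike. Put $\bar w:=\sum\bar x_i-\sum\bar y_j$, index the *participants* by $A:=\{1,\dots,n+m+1\}$, and set

$$\Omega_i:=\operatorname{cl}P_i(\bar x),\qquad \Omega_{n+j}:=-\operatorname{cl}S_j,\qquad \Omega_{n+m+1}:=-\operatorname{cl}W. \tag{2.1}$$

Then $\bar z:=(\bar x,-\bar y,-\bar w)$ belongs to $\Omega:=\prod_a\Omega_a$, and $\sigma(\bar z)=0$. Let

$$\Delta_\varepsilon:=\sum_{a\in A}\big[\Omega_a\cap(\bar z_a+\varepsilon B)\big].$$

DEFINITION 2.2. A sequence $e_k\to0$ in $E$ is a *gap sequence* if there is $\varepsilon_0>0$ such that $0\notin\Delta_{\varepsilon_0}+e_k$ for all large $k$.

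The qualification conditions of MM produce gap sequences. Their net demand weak qualification (NDWQ) asks for $\varepsilon_0>0$ and $e_k\to0$ with

$$\Delta_{\varepsilon_0}+e_k\subset\sum_iP_i(\bar x)-\sum_jS_j-W\quad\text{for large }k. \tag{2.2}$$

Their net demand qualification (NDQ) is the same inclusion with $P_i(\bar x)$ replaced by its closure for all but one $i$. Weak Pareto optimality in the first case, and Pareto optimality in the second, keep the origin out of the right-hand side. Hence $\{e_k\}$ is a gap sequence.

For local optima, the sets on the right of (2.2) must be restricted to the neighborhood of optimality, and we read the local statements of MM with this proviso. It cannot be omitted. If $E=\mathbb R$, $P_1(0)=\mathbb R\setminus\{0\}$, $S_1=\{0,1\}$ and $W=\{0\}$, then the zero allocation is locally optimal and (2.2) holds, but $\operatorname{cl}P_1(0)$ has no nonzero normal.

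DEFINITION 2.3. An *adjustment map* for a set $\Theta\subset E$ assigns to each $z\in\Theta$ a convex set $D(z)\subset E$ containing $z$. Adjustment maps $D_a$ for the sets $\Omega_a$ satisfy the *absorption condition* along $\{e_k\}$, with modulus $\kappa>0$, if $\bar z$ has a neighborhood $U$ with the following property. For all large $k$ and every $z\in\Omega\cap U$ there is $u\in\prod_aD_a(z_a)$ such that

$$\sigma(u)+e_k=0\qquad\text{and}\qquad\|u-z\|\le\kappa\|\sigma(z)+e_k\|. \tag{2.3}$$

The bundles $u_a$ need not lie in $\Omega_a$. Thus absorption concerns the physical possibility of clearing the markets, even if some consumers lose by it.

An *ordered Banach space* is a Banach space with a closed convex positive cone $E_+$. We say that it has the *Riesz–Kantorovich (RK) property* if there is $\mu\ge0$ such that each $q\in E^*$ admits $q^+\in E^*$ with

$$\|q^+\|\le\mu\|q\|,\qquad \langle q^+,\theta\rangle=\sup\{\langle q,x\rangle\mid 0\le x\le\theta\}\quad\text{for all }\theta\in E_+.$$

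Every Banach lattice has this property with $\mu=1$. So does the dual of the Sobolev space $W^{1,r}(0,1)$, $1<r<\infty$, ordered by the finite nonnegative measures on $[0,1]$. There $q^+$ is the pointwise positive part of $q\in W^{1,r}(0,1)$. This is a reflexive commodity space of the kind proposed by Hindy, Huang and Kreps (1992). It is not a Banach lattice, because its positive cone does not generate it.

PROPOSITION 2.4. *The absorption condition holds along $\{e_k\}$ in each of the following cases.*

(i) *$D_a(z)=z+E_a$, where the $E_a$ are closed subspaces with $\sum_aE_a=E$.*

(ii) *$E$ has the RK property and $J\subset A$ is nonempty. For $a\in J$ one has $D_a(z)=b_a(z)+E_+$ with $b_a(z)\le z$, and for $a\notin J$ one has $D_a(z)=\{z\}$. Moreover,*

$$\sum_{a\in J}b_a(z_a)+\sum_{a\notin J}z_a+e_k\le0 \tag{2.4}$$

*for all large $k$ and all $z\in\Omega$ in a fixed neighborhood of $\bar z$. In this case one may take $\kappa=2(1+2\mu)^{|J|-1}$.*

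*Proof.* For (i), apply the open mapping theorem to $\sigma:\prod E_a\to E$.

For (ii) and $\theta\in E_+$, consider the nonempty closed convex set

$$M(\theta):=\{\xi\in E_+^J\mid\sigma(\xi)=\theta\}.$$

We claim that each $q\in(E^*)^J$ admits $\bar q\in E^*$ with $\|\bar q\|\le(1+2\mu)^{|J|-1}\|q\|$ and

$$\sup_{\xi\in M(\theta)}\langle q,\xi\rangle=\langle\bar q,\theta\rangle\quad\text{for all }\theta\in E_+. \tag{2.5}$$

This is clear for one index. If $\bar q$ serves for some indices and a further functional $q'$ is added, the new supremum is

$$\sup_{0\le x\le\theta}\big[\langle\bar q,\theta-x\rangle+\langle q',x\rangle\big]=\langle\bar q+(q'-\bar q)^+,\theta\rangle.$$

The new functional has norm at most $(1+2\mu)\max\{\|\bar q\|,\|q'\|\}$, and the claim follows by induction.

Any $\xi\in E_+^J$ lies in $M(\sigma(\xi))$, so $\langle q,\xi\rangle\le\langle\bar q,\sigma(\xi)\rangle$. The dual formula for the distance to a convex set therefore gives

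$$d(\xi,M(\theta))=\sup_{\|q\|\le1}\big[\langle q,\xi\rangle-\langle\bar q,\theta\rangle\big]\le\tfrac{\kappa}{2}\|\sigma(\xi)-\theta\|.$$

Now take $\xi_a:=z_a-b_a(z_a)$ for $a\in J$, and let $-\theta$ be the left-hand side of (2.4). Then $\sigma(\xi)-\theta=\sigma(z)+e_k$. Choose $\xi'\in M(\theta)$ with $\|\xi'-\xi\|\le\kappa\|\sigma(z)+e_k\|$. The bundles $u_a:=b_a(z_a)+\xi'_a$ for $a\in J$ and $u_a:=z_a$ for $a\notin J$ satisfy (2.3). □

## 3. Normal Cones and a Relative Extremal Principle

Let $\Theta$ be a closed subset of a Banach space $X$. The *Fréchet normal cone* at $z\in\Theta$ is

$$\hat N(z;\Theta):=\Big\{q\in X^*\ \Big|\ \limsup_{u\to z,\ u\in\Theta}\frac{\langle q,u-z\rangle}{\|u-z\|}\le0\Big\}.$$

For a product of sets it is the product of the cones. If $X$ is Asplund, the *basic normal cone* $N(\bar z;\Theta)$ consists of the weak-star limits of sequences $q_k\in\hat N(z_k;\Theta)$ with $z_k\to\bar z$. Finite products of Asplund spaces are Asplund, and bounded sequences in their duals have weak-star convergent subsequences. We use the following fuzzy sum rule (Mordukhovich, 2006, Lemma 2.32).

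**(F)** Let $X$ be Asplund, and let $z^0$ locally minimize a convex Lipschitz function $g$ over $\Theta$. For every $\delta>0$ there are $z\in\Theta$ and $z'\in X$, both within $\delta$ of $z^0$, such that $0\in\partial g(z')+\hat N(z;\Theta)+\delta B^*$.

In general Banach spaces we use the approximate subdifferential $\partial_G$ of Ioffe (1989), for Lipschitz functions only. We need these standard properties.

**(G1)** If $f$ is $L$-Lipschitz, then $\partial_Gf(z)\subset LB^*$, and the graph of $\partial_Gf$ is closed in the product of the norm and weak-star topologies. For convex $f$, it is the subdifferential of convex analysis.

**(G2)** If $z$ minimizes $f+g$, where $g$ is convex and Lipschitz, then $0\in\partial_Gf(z)+\partial g(z)$.

**(G3)** If $f(z)=\sum_af_a(z_a)$ on a finite product, then $\partial_Gf(z)\subset\prod_a\partial_Gf_a(z_a)$.

Put $N_G(\bar z;\Theta):=\operatorname{cone}\partial_Gd_\Theta(\bar z)$. This cone equals $N(\bar z;\Theta)$ in weakly compactly generated Asplund spaces, hence in all reflexive spaces (Mordukhovich, 2006, Subsection 3.2.3). All three normal cones change sign when the set and the point are reflected in the origin.

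Given an adjustment map $D$ for $\Theta\subset E$, we measure a functional along the admissible directions by

$$|q|_{D,z}:=\sup\{\langle q,h\rangle\mid h\in\operatorname{cone}(D(z)-z),\ \|h\|\le1\}.$$

This quantity is sublinear in $q$ and lies between $0$ and $\|q\|$.

DEFINITION 3.1. Let $\Theta\subset E$ be closed, with adjustment map $D$, and let $\bar z\in\Theta$.

(i) $\Theta$ is *SNC relative to $D$* at $\bar z$ if $|q_k|_{D,z_k}\to0$ whenever $z_k\to\bar z$, $q_k\in\hat N(z_k;\Theta)$ and $q_k\xrightarrow{w^*}0$.

(ii) Let $Q\subset E$ be compact and convex, with $0\in Q$. The set $\Theta$ is *compactly epi-Lipschitzian (CEL) relative to $D$* at $\bar z$, with *compensation set* $Q$, if there is $\delta>0$ such that

$$(u+\|u-z\|Q)\cap\Theta\ne\emptyset\quad\text{for all }z\in\Theta\cap(\bar z+\delta B),\ u\in D(z)\cap(z+\delta B).$$

For $D\equiv E$ these are the usual SNC property and the CEL property of Borwein and Strojwas (1985). Both hold automatically if $D(z)\subset\Theta$ for all $z$, in particular if $D(z)=\{z\}$. Finitely many compensation sets can always be replaced by their convex hull.

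No direction of monotonicity is required. For example, let $C$ be a closed convex set in a Banach space, let $\Phi:C\to\mathbb R^d$ be Lipschitz, and let $\Theta_0\subset\mathbb R^d$ be any closed set. Then $\{(\xi,x)\in\mathbb R^d\times C\mid\xi+\Phi(x)\in\Theta_0\}$ is CEL relative to $\mathbb R^d\times C$, with a ball of $\mathbb R^d\times\{0\}$ as compensation set.

PROPOSITION 3.2. *Let $\Theta$ be CEL relative to $D$ at $\bar z$, with compensation set $Q$. Then, for all $z\in\Theta$ near $\bar z$,*

$$|q|_{D,z}\le\max_{v\in Q}\langle-q,v\rangle\quad\text{for all }q\in\hat N(z;\Theta). \tag{3.1}$$

*Consequently $\Theta$ is SNC relative to $D$ at $\bar z$.*

*Proof.* Let $h\in\operatorname{cone}(D(z)-z)$ be a unit vector. For small $t>0$, convexity gives $z+th\in D(z)$, so $z+t(h+v_t)\in\Theta$ for some $v_t\in Q$. Since $Q$ is bounded, $\limsup_{t\downarrow0}\langle q,h+v_t\rangle\le0$. Together with $0\in Q$, this proves (3.1). The last assertion follows because a weak-star null sequence converges to zero uniformly on compact sets. □

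In the rest of this section the $\Omega_a\subset E$ are any finitely many closed sets, and $\bar z\in\Omega=\prod\Omega_a$. Definitions 2.2 and 2.3 make sense for these data.

LEMMA 3.3. *Let $\sigma(\bar z)=0$ and let $\{e_k\}$ be a gap sequence. Put $\eta_k:=\|e_k\|^{1/2}$ and $\rho_k(z):=\|\sigma(z)+e_k\|$. For large $k$ there is $z^k\in\Omega$ such that $\|z^k-\bar z\|\le\eta_k$, $0<\rho_k(z^k)\le\|e_k\|$, and*

$$\rho_k(z^k)\le\rho_k(z)+\eta_k\|z-z^k\|\quad\text{for all }z\in\Omega\cap(\bar z+\varepsilon_0B). \tag{3.2}$$

*Proof.* For large $k$ the continuous function $\rho_k$ is positive on the complete set $\Omega\cap(\bar z+\varepsilon_0B)$, and $\rho_k(\bar z)=\eta_k^2$. Apply Ekeland's variational principle at $\bar z$ with radius $\eta_k$. □

The next result is our relative extremal principle. The new information is (3.4).

THEOREM 3.4. *Let $E$ be Asplund and $\sigma(\bar z)=0$. Suppose that the absorption condition holds with modulus $\kappa$ along a gap sequence. Then for every $\varepsilon\in(0,1)$ there are $z\in\Omega\cap(\bar z+\varepsilon B)$ and $p\in E^*$ with $\|p\|=1$ such that*

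$$-p\in\hat N(z_a;\Omega_a)+\varepsilon B^*\quad\text{for all }a, \tag{3.3}$$

$$\max_a|-p|_{D_a,z_a}\ge(1-\varepsilon)/\kappa. \tag{3.4}$$

*Proof.* Fix $k$ so large that Lemma 3.3 and (2.3) apply, $\eta_k<\varepsilon/2$, and $z^k$ is interior to both $U$ and $\bar z+\varepsilon_0B$. Put $\rho:=\rho_k(z^k)$. Choose $\delta>0$ with $\delta\le\varepsilon/2$, $\delta\le\varepsilon\rho/8$ and $z^k+\delta B\subset U$.

By (3.2), we may apply (F) at $z^k$ to $g:=\rho_k+\eta_k\|\cdot-z^k\|$ and the set $\Omega$. Let $z$ and $z'$ be the resulting points. Since $\rho_k$ is $1$-Lipschitz, it is at least $\rho/2$ at both of them. Hence every element of $\partial g(z')$ lies within $\eta_k$ of some $(p,\dots,p)$ with

$$\|p\|=1,\qquad\langle p,\sigma(z')+e_k\rangle=\rho_k(z').$$

As $\eta_k+\delta\le\varepsilon$, we obtain (3.3) for such a $p$, and $\|z-\bar z\|\le\varepsilon$. From $\|z-z'\|\le2\delta$ we also get

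$$\langle p,\sigma(z)+e_k\rangle\ge\rho_k(z)-4\delta\ge(1-\varepsilon)\rho_k(z).$$

Let $u$ be given by (2.3) at $z$. Then

$$(1-\varepsilon)\rho_k(z)\le\sum_a\langle-p,u_a-z_a\rangle\le\|u-z\|\max_a|-p|_{D_a,z_a}\le\kappa\rho_k(z)\max_a|-p|_{D_a,z_a}.$$

Division by $\rho_k(z)>0$ gives (3.4). □

Outside Asplund spaces we construct prices by testing finitely many trades at a time. The argument adapts the multidirectional mean value inequality of Clarke and Ledyaev (1994). Put

$$F(z):=d(z,\Omega)=\sum_ad(z_a,\Omega_a).$$

LEMMA 3.5. *Let $E$ be any Banach space, $v\in E$ and $\gamma>0$. Suppose that there are points $y^k\in\Omega$ with $y^k\to\bar z$, and positive numbers $t_k\to0$, such that*

$$\liminf_{k\to\infty}\frac{F(y^k+t_kh)}{t_k}\ge\gamma\quad\text{whenever }\sigma(h)=-v. \tag{3.5}$$

*Then there is $p\in B^*$ with $\langle p,v\rangle\ge\gamma$ and $-p\in\partial_Gd_{\Omega_a}(\bar z_a)$ for all $a$.*

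*Proof.* Let $H$ be the convex hull of a nonempty finite subset of $\sigma^{-1}(-v)$, and let $\gamma'<\gamma$. The quotients in (3.5) are $1$-Lipschitz in $h$, and $H$ is compact. Hence they exceed $\gamma'$ throughout $H$ for all large $k$.

For such $k$, minimize $F(z)-\gamma's$ over the compact convex set

$$K:=\{(y^k+sh,s)\mid 0\le s\le t_k,\ h\in H\}.$$

The objective vanishes at $(y^k,0)$ and is positive when $s=t_k$. A minimizer $(z,s)$ therefore has $s<t_k$. It remains a minimizer on the whole space after a large multiple of $d_K$ is added to the objective. By (G2) and (G3), there is $q\in\partial_GF(z)$ such that $(-q,\gamma')$ is normal to $K$ at $(z,s)$.

For $h\in H$ and small $\tau>0$, convexity of $H$ gives $(z,s)+\tau(h,1)\in K$. Thus $\langle q,h\rangle\ge\gamma'$ on $H$. By taking $k$ large, we can make $z$ as close to $\bar z$ as we wish.

Now let $H$ increase, $\gamma'\uparrow\gamma$ and $z\to\bar z$. The corresponding functionals form a bounded net. By (G1), a weak-star cluster point $q$ belongs to $\partial_GF(\bar z)$, and it satisfies $\langle q,h\rangle\ge\gamma$ on $\sigma^{-1}(-v)$. Being bounded below on this affine set, $q$ vanishes on $\ker\sigma$. Hence $q=(-p,\dots,-p)$ with $\|p\|\le1$ and $\langle p,v\rangle\ge\gamma$. Property (G3) finishes the proof. □

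## 4. Second Welfare Theorems under Relative Compactness

We return to the economy and the sets (2.1). The first three theorems share the following hypothesis.

**(H)** The allocation $(\bar x,\bar y)$ is optimal in one of the senses of Definition 2.1. It has a gap sequence, for instance one supplied by NDQ or NDWQ as explained in Section 2. Along this sequence, adjustment maps $D_a$ satisfy the absorption condition with modulus $\kappa$.

We begin with the approximate theorem, which needs no compactness.

THEOREM 4.1. *Let $E$ be Asplund and assume (H). For every $\varepsilon\in(0,1)$ there are $z=(x,-y,-w)\in\Omega\cap(\bar z+\varepsilon B)$ and a unit vector $p\in E^*$ satisfying (3.4) and, for all $i$ and $j$,*

$$-p\in\hat N(x_i;\operatorname{cl}P_i(\bar x))+\varepsilon B^*,\qquad p\in\hat N(y_j;\operatorname{cl}S_j)+\varepsilon B^*,\qquad p\in\hat N(w;\operatorname{cl}W)+\varepsilon B^*.$$

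*Proof.* Apply Theorem 3.4 to the sets (2.1). □

Absorption always holds if $D_1\equiv E$, so Theorem 4.1 of MM is included, up to the normalization of $p$. For smaller adjustment sets, (3.4) excludes prices that merely reflect the boundaries of those sets. This is what permits the passage to the limit in our main result.

THEOREM 4.2. *Let $E$ be Asplund, assume (H), and let each $\Omega_a$ be SNC relative to $D_a$ at $\bar z_a$. Then there is a nonzero price $p\in B^*$ such that, for all $i$ and $j$,*

$$-p\in N(\bar x_i;\operatorname{cl}P_i(\bar x)),\qquad p\in N(\bar y_j;\operatorname{cl}S_j),\qquad p\in N(\bar w;\operatorname{cl}W). \tag{4.1}$$

*If each $\Omega_a$ is CEL relative to $D_a$ at $\bar z_a$ with compensation set $Q$, then $p$ can be chosen so that also*

$$\max_{v\in Q}\langle p,v\rangle\ge1/\kappa. \tag{4.2}$$

*Proof.* Apply Theorem 3.4 with $\varepsilon=1/k$, $k\ge2$. We obtain points $z^k\to\bar z$, unit vectors $p_k$, and normals $q^k_a\in\hat N(z^k_a;\Omega_a)$ with $\|q^k_a+p_k\|\le1/k$. Pass to a subsequence along which $p_k\xrightarrow{w^*}p\in B^*$ and the maximum in (3.4) is attained at one fixed index $b$.

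Then $q^k_a\xrightarrow{w^*}-p$ for every $a$, which gives (4.1). Moreover,

$$|q^k_b|_{D_b,z^k_b}\ge\frac{1-1/k}{\kappa}-\frac1k. \tag{4.3}$$

If $p=0$, this contradicts the relative SNC property of $\Omega_b$. Hence $p\ne0$.

In the CEL case, combine (4.3) with (3.1). Since $-q^k_b\to p$ uniformly on $Q$, we obtain (4.2). □

To recover Theorem 4.4 of MM, take $D_a\equiv E$ for the set that is SNC and $D_a(z)=\{z\}$ for the others. More generally, Proposition 2.4(i) lets the participants share the compactness requirement over closed subspaces whose sum is $E$.

Under the primal compactness assumption, the Asplund property can be dropped.

THEOREM 4.3. *Let $E$ be any Banach space, assume (H), and let each $\Omega_a$ be CEL relative to $D_a$ at $\bar z_a$ with compensation set $Q$. Then there is $p\in B^*$ that satisfies (4.2), and (4.1) with $N_G$ in place of $N$.*

*Proof.* Take $z^k$ from Lemma 3.3 and put $t_k:=\rho_k(z^k)$, so that $0<t_k\to0$. Let $u^k$ be given by (2.3) at $z^k$. Since $\|u^k-z^k\|\le\kappa t_k$, for large $k$ the relative CEL property provides $v^k_a\in Q$ with

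$$y^k_a:=u^k_a+\|u^k_a-z^k_a\|\,v^k_a\in\Omega_a.$$

Put $R:=\kappa(1+\max_{v\in Q}\|v\|)$. Because $Q$ is convex and contains the origin,

$$\sigma(y^k)+e_k=t_kv_k\ \text{ for some }v_k\in\kappa Q,\qquad\|y^k-z^k\|\le Rt_k.$$

In particular $y^k\to\bar z$. Passing to a subsequence, assume that $v_k\to v\in\kappa Q$.

We verify (3.5) with $\gamma=1$. Fix $h$ with $\sigma(h)=-v$, and choose $\zeta^k\in\Omega$ so that

$$\alpha_k:=\frac{\|\zeta^k-y^k-t_kh\|}{t_k}\le\frac{F(y^k+t_kh)}{t_k}+\frac1k\le\|h\|+1.$$

Then $\|\zeta^k-z^k\|\le t_k(2\|h\|+1+R)$, so $\zeta^k\to\bar z$. Also $\rho_k(\zeta^k)\le t_k(\|v_k-v\|+\alpha_k)$. Inserting $\zeta^k$ into (3.2) and dividing by $t_k$, we get

$$1\le\|v_k-v\|+\alpha_k+\eta_k(2\|h\|+1+R).$$

Thus $\liminf\alpha_k\ge1$, which proves (3.5). Lemma 3.5 gives the required inclusions together with $\langle p,v\rangle\ge1$. Since $v\in\kappa Q$, inequality (4.2) follows. □

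If one set is CEL in the ordinary sense, this reduces to the known Banach space form of the exact theorem; cf. Jofré (2000) and Ioffe (2009).

We next consider an ordered Banach space with $C_i=E_+$. Let $v\in E_+\setminus\{0\}$ and $\ell>0$. Call $P_i(\bar x)$ *$(v,\ell)$-proper* if there is $\delta>0$ such that

$$u+tv\in P_i(\bar x)\quad\text{whenever }u\in E_+\cap(\bar x_i+\delta B)\text{ and }\ell\,d(u,P_i(\bar x))<t<\delta. \tag{4.4}$$

This is a local condition in the spirit of Mas-Colell (1986) and of Florenzano, Gourdel and Jofré (2006). Suppose, for example, that $P_i(\bar x)=\{u\in E_+\mid f(u)>f(\bar x_i)\}$. If, near $\bar x_i$ in $E_+$, the utility $f$ is $L$-Lipschitz and increases at a rate at least $\beta>0$ in the direction $v$, then (4.4) holds with $\ell=L/\beta$.

Call firm $j$ *$(v,\ell)$-proper with ceiling $c_j$*, where $c_j(y)\ge y$ for $y\in S_j$, if there is $\delta>0$ such that

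$$y'-\ell\|y'-y\|v\in S_j\quad\text{whenever }y\in S_j\cap(\bar y_j+\delta B),\ y'\le c_j(y),\ \|y'-y\|\le\delta. \tag{4.5}$$

In a lattice the natural ceiling is the output vector $y^+$. Then (4.5) says that a small change of plan which raises no output can be compensated by the use of $v$.

COROLLARY 4.4. *Let $E$ have the RK property, let $C_i=E_+$, let the $S_j$ be closed, and let $W=\{\omega\}$ or $W=\omega-E_+$. Let $(\bar x,\bar y)$ be locally weak Pareto optimal, with every $P_i(\bar x)$ being $(v,\ell)$-proper. Suppose that some of the firms, possibly none, are $(v,\ell)$-proper with ceilings $c_j$, and put $c_j(y):=y$ for the others. Assume that for some $\tau>0$*

$$\omega+\sum_jc_j(y_j)\ge\tau v\quad\text{for all }y\in\textstyle\prod_jS_j\text{ near }\bar y. \tag{4.6}$$

*Then there is $p\in E^*$ with $\langle p,v\rangle=1$ and $\|p\|\le2(1+2\mu)^{n+m}\ell$ that satisfies (4.1) with $N_G$ in place of $N$. If $E$ is Asplund, the same holds with $N$.*

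*Proof.* First, $e_k:=v/k$ is a gap sequence. Indeed, suppose that $z=(x,-y,-w)\in\Omega$ is close to $\bar z$, that $k$ is large, and that $\sigma(z)+e_k=0$. By (4.4), $x_i+v/(nk)\in P_i(\bar x)$ for all $i$. These bundles and $y$ form a feasible allocation near $(\bar x,\bar y)$, contrary to optimality.

Let $J$ consist of the consumers, the proper firms and, if $W=\omega-E_+$, the last participant. For them put $b_i:=0$, $b_{n+j}(z):=-c_j(-z)$ and $b_{n+m+1}:=-\omega$, respectively. Define $D_a$ as in Proposition 2.4(ii). For $1/k\le\tau$, condition (4.6) implies (2.4). Hence absorption holds with $\kappa=2(1+2\mu)^{n+m}$.

Every $\Omega_a$ is CEL relative to $D_a$ with $Q:=\{tv\mid0\le t\le\ell\}$. For consumers, let $t\downarrow\ell\|u-z\|$ in (4.4). For proper firms, use (4.5). For the remaining participants, $D_a(z)\subset\Omega_a$.

Theorem 4.3, or Theorem 4.2 in the Asplund case, now gives a price $p\in B^*$ with $\langle p,v\rangle\ge1/(\kappa\ell)$. It remains to rescale it. □

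In a Banach lattice with $v=\omega$, condition (4.6) is automatic when all firms are proper with ceiling $y^+$. A theorem of that type is due to Florenzano, Gourdel and Jofré (2006). Corollary 4.4 also covers the Hindy–Huang–Kreps space of Section 2. In addition, it allows firms with no properness at all. For instance, if $v=\omega$, then (4.6) holds for arbitrary closed production sets whose plans near $\bar y_j$ satisfy $y_j\ge-\omega/(2m)$.

The next example shows that these results are out of reach of ordinary normal compactness.

EXAMPLE 4.5. Let $E=L^r[0,1]$ with $1<r<\infty$, let $m=0$, $C_i=E_+$, $W=\{\omega\}$ and $\omega\equiv1$. Give consumer $i$ the utility $f_i(x):=\int_0^1\varphi_i(x(s))\,ds$. Here $\varphi_i$ is Lipschitz with $\varphi_i'\ge\beta>0$ almost everywhere, and need not be concave.

Let $\bar x$ be *any* feasible allocation. The functions $p_k:=k^{1-1/r}\chi_{[0,1/k]}$ are unit vectors of $E^*$ and converge weak-star to zero. If $t_k\downarrow0$ slowly enough, the bundles $x^k_i:=(\bar x_i+t_k)\chi_{(1/k,1]}$ lie in $P_i(\bar x)$ for large $k$ and converge to $\bar x_i$. Since $p_k\ge0$ and $\langle p_k,x_i^k\rangle=0$,

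$$-p_k\in\hat N(x^k_i;\operatorname{cl}P_i(\bar x))\ \text{ for all }i,\qquad p_k\in\hat N(\omega;W).$$

Thus none of the sets is SNC, and the conclusion of Theorem 4.1 of MM holds whether or not $\bar x$ is optimal. With $D_i\equiv E_+$ and no adjustment of $W$, the left-hand side of (3.4) vanishes for these prices, so Theorem 4.1 above discards them. Corollary 4.4 applies with $v=\omega$ at every local weak Pareto optimum.

The absorption condition cannot be deleted from Theorems 4.2 and 4.3, even for linear preferences.

EXAMPLE 4.6. Let $E=\ell^2\times\ell^2\times\mathbb R$, $m=0$, $W=\{0\}$, and $\Lambda\xi:=(\xi_k/k)_k$. Consumer 1 has the consumption set $\{(\xi,\Lambda\xi,s)\}$ and the utility $s+\sum_k\xi_k/k$. Consumer 2 has the consumption set $\{(\xi,0,s)\}$ and the utility $s$.

Since $\Lambda$ is injective, only the last commodity can be traded. Hence the zero allocation is Pareto optimal, and $(0,0,1/k)$ is a gap sequence. Each closed preference set is CEL relative to its consumption set.

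Let $p=(\pi,\pi',\lambda)$ satisfy (4.1). The condition for consumer 2 gives $\pi=0$. The condition for consumer 1 then gives $\pi'_k=\lambda$ for all $k$. As $\pi'\in\ell^2$, we conclude that $p=0$.

For proper exchange economies, absorption can nevertheless be replaced by a condition at the optimal allocation alone, with no lattice assumption. Let $E$ be any ordered Banach space, $m=0$, $C_i=E_+$ and $W=\{\omega\}$. Let $M$ be the set of feasible allocations. Fix $\bar x\in M$ and a numéraire

$$v=\sum_ig_i\ne0\quad\text{with }0\le g_i\le\bar x_i,$$

for example $v=\omega\neq 0$. Consider two properties of $\bar x$.

**(L)** There is $\kappa\ge0$ with the following property. Whenever $\bar x$ maximizes $\sum_i\langle q_i,x_i\rangle$ over $M$, there is $p\in E^*$ with $\|p\|\le\kappa\max_i\|q_i\|$ such that each $\bar x_i$ maximizes $\langle q_i-p,\cdot\rangle$ over $E_+$.

**(P)** There is $\kappa'>0$ with the following property. For every $\ell>0$ and all $(v,\ell)$-proper preference sets that make $\bar x$ locally weak Pareto optimal, there is $p\in E^*$ with

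$$\langle p,v\rangle=1,\qquad\|p\|\le\kappa'\ell,\qquad-p\in N_G(\bar x_i;\operatorname{cl}P_i(\bar x))\ \text{ for all }i.$$

Property (L) involves only linear valuations. It is a bounded multiplier condition of the kind linked to error bounds by Bauschke, Borwein and Li (1999). For convex economies, related bounds on prices appear in Aliprantis, Florenzano and Tourky (2005).

THEOREM 4.7. *In the exchange setting just described, (L) implies (P) with $\kappa'=n(\kappa+2)$. Conversely, if there is $\tau>0$ with $\tau v\le\bar x_i$ for all $i$, then (P) implies (L).*

*Proof.* Assume (L), and let preferences be given as in (P). We apply Lemma 3.5 to the $n$ sets $\Omega_i=\operatorname{cl}P_i(\bar x)$, with $y^k\equiv\bar x$. Put

$$T_i:=\operatorname{cl}\operatorname{cone}(E_+-\bar x_i),\qquad T:=\operatorname{cone}(M-\bar x).$$

Fix $h$ with $\sigma(h)=-v$, and let $\beta:=\sum_id(h_i,T_i)$. Since $\Omega_i\subset\bar x_i+T_i$,

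$$F(\bar x+th)\ge t\beta\quad\text{for all }t>0. \tag{4.7}$$

Let $q$ be nonpositive on $T$, with $\|q\|\le1$, and take $p$ from (L). The functional $q_i-p$ is nonpositive on $T_i$, and it vanishes at $g_i$ because $\pm g_i\in T_i$. As $\sigma(h+g)=0$,

$$\langle q,h+g\rangle=\sum_i\langle q_i-p,h_i\rangle\le(1+\kappa)\beta.$$

Taking the supremum over such $q$ gives $d(h+g,T)\le(1+\kappa)\beta$.

For $\xi\in T$ put $x(t):=\bar x+t(\xi-g)$. This is the midpoint of $\bar x+2t\xi$ and $\bar x-2tg$, so it lies in $E_+^n$ for small $t>0$. Also $\sigma(x(t))=\omega-tv$. If $\ell F(x(t))<t/n$ for a sufficiently small $t$, then (4.4) makes $(x_i(t)+tv/n)_i$ a nearby feasible allocation preferred by all consumers, which is impossible. Therefore

$$F(\bar x+th)\ge\frac{t}{n\ell}-t\|h+g-\xi\|\quad\text{for small }t>0.$$

Optimizing over $\xi\in T$ and using (4.7), we obtain

$$\liminf_{t\downarrow0}\frac{F(\bar x+th)}{t}\ge\max\Big\{\beta,\ \frac1{n\ell}-(1+\kappa)\beta\Big\}\ge\frac1{n\ell(\kappa+2)}.$$

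Lemma 3.5 and a rescaling give (P).

Conversely, assume (P) and $\tau v\le\bar x_i$ for all $i$. Let $\bar x$ maximize $\sum_i\langle q_i,x_i\rangle$ over $M$. By homogeneity we may suppose that $\max_i\|q_i\|=1$. Transfers of $\pm\tau v$ between consumers are feasible, so the numbers $\langle q_i,v\rangle$ have a common value $\alpha$, with $|\alpha|\le\|v\|$.

By the Hahn–Banach theorem there is $p_0\in E^*$ with $\langle p_0,v\rangle=1-\alpha$ and $\|p_0\|\le1+1/\|v\|$. The functionals $f_i:=q_i+p_0$ satisfy $\langle f_i,v\rangle=1$ and $\|f_i\|\le\ell:=2+1/\|v\|$. As utilities on $E_+$, they define $(v,\ell)$-proper preference sets. The allocation $\bar x$ maximizes their sum over $M$ and so is weak Pareto optimal.

Let $p$ be the price from (P). By convexity, $\langle p,u-\bar x_i\rangle\ge0$ for every $u\in E_+$ with $\langle f_i,u-\bar x_i\rangle\ge0$. Take $h\in E_+-\bar x_i$. Since $\tau v\le\bar x_i$, the point $u:=\bar x_i+t(h-\langle f_i,h\rangle v)$ lies in $E_+$ for small $t>0$, and $\langle f_i,u-\bar x_i\rangle=0$. Hence $\langle p,h\rangle\ge\langle f_i,h\rangle$.

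Thus $\bar x_i$ maximizes $\langle q_i-(p-p_0),\cdot\rangle$ over $E_+$. Since $\|p-p_0\|\le(\kappa'+1)\ell$, property (L) follows. □

Property (L) holds at every feasible allocation of a space with the RK property: take $p=\bar q$ from (2.5).

It also holds, with $\kappa=1$, in any ordered Banach space if $\bar x_i\ge\tau\omega$ for all $i$ and some $\tau>0$, and the order interval $[0,\omega]$ has dense span. Indeed, small transfers from $[0,\omega]$ are then feasible in both directions, which forces all the $q_i$ to coincide. An example is the space of self-adjoint Hilbert–Schmidt operators on $\ell^2$, with the positive semidefinite cone and an injective $\omega$. This cone has empty interior and is not a lattice cone. The space is reflexive, so at such allocations Theorem 4.7 gives marginal prices in the basic normal cones.

## References

Aliprantis, C.D., Florenzano, M. and Tourky, R. (2005), Linear and non-linear price decentralization, *J. of Economic Theory* 121: 51–74.

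Bao, T.Q. and Mordukhovich, B.S. (2010), Set-valued optimization in welfare economics, *Advances in Mathematical Economics* 13: 113–153.

Bauschke, H.H., Borwein, J.M. and Li, W. (1999), Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization, *Mathematical Programming* 86: 135–160.

Bonnisseau, J.-M. and Cornet, B. (1988), Valuation equilibrium and Pareto optimum in non-convex economies, *J. of Mathematical Economics* 17: 293–308.

Borwein, J.M. and Strojwas, H.M. (1985), Tangential approximations, *Nonlinear Analysis* 9: 1347–1366.

Clarke, F.H. and Ledyaev, Yu.S. (1994), Mean value inequalities, *Proceedings of the American Mathematical Society* 122: 1075–1083.

Cuong, N.D., Kruger, A. and Thao, N.H. (2026), Sequential extremal principle: refinements and applications, arXiv:2609.11232.

Debreu, G. (1954), Valuation equilibrium and Pareto optimum, *Proceedings of the National Academy of Sciences* 40: 588–592.

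Florenzano, M., Gourdel, P. and Jofré, A. (2006), Supporting weakly Pareto optimal allocations in infinite dimensional nonconvex economies, *Economic Theory* 29: 549–564.

Guesnerie, R. (1975), Pareto optimality in non-convex economies, *Econometrica* 43: 1–29.

Habte, A. and Mordukhovich, B.S. (2011), Extended second welfare theorem for nonconvex economies with infinite commodities and public goods, *Advances in Mathematical Economics* 14: 93–126.

Hindy, A., Huang, C.-F. and Kreps, D. (1992), On intertemporal preferences in continuous time: the case of certainty, *J. of Mathematical Economics* 21: 401–440.

Ioffe, A.D. (1989), Approximate subdifferentials and applications 3: the metric theory, *Mathematika* 36: 1–38.

Ioffe, A.D. (2009), Variational analysis and mathematical economics 1: subdifferential calculus and the second theorem of welfare economics, *Advances in Mathematical Economics* 12: 71–95.

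Jofré, A. (2000), A second welfare theorem in nonconvex economies, in Théra, M. (ed.), CMS Conference Proceedings, Vol. 27, pp. 175–184, American Mathematical Society, Providence.

Khan, M.A. (1999), The Mordukhovich normal cone and the foundations of welfare economics, *J. of Public Economic Theory* 1: 309–338.

Malcolm, G.G. and Mordukhovich, B.S. (2001), Pareto optimality in nonconvex economies with infinite-dimensional commodity spaces, *J. of Global Optimization* 20: 323–346.

Mas-Colell, A. (1986), The price equilibrium existence problem in topological vector lattices, *Econometrica* 54: 1039–1053.

Mas-Colell, A. and Richard, S.F. (1991), A new approach to the existence of equilibria in vector lattices, *J. of Economic Theory* 53: 1–11.

Mordukhovich, B.S. (2006), *Variational Analysis and Generalized Differentiation*, Vols. I and II, Springer, Berlin.

Mordukhovich, B.S., Wu, P. and Yang, X. (2024), Relative well-posedness of constrained systems accompanied by variational calculus, arXiv:2212.02727.

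Zheng, X.Y. and Ng, K.F. (2011), A unified separation theorem for closed sets in a Banach space and optimality conditions for vector optimization, *SIAM J. on Optimization* 21: 886–911.
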